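\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Mn}{\mathsf{M}(n,\mathbb{R})}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Lie}{Lie}

\begin{document}

\title{A short proof that logarithmic full-state observers on linear
Lie groups have linear error dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Koldychev and Nielsen:
their two full-state observers on a linear Lie group have estimation
errors that are linear in logarithmic coordinates. The proof applies
the chain rule to two identities satisfied by the logarithm, and needs
no general formula for its derivative. For any positive gain and any
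initial error with no eigenvalue in $(-\infty,0]$, one of the two
invariant errors converges exponentially. So does the estimate, if the
state is bounded. The same computation gives the error dynamics of
their direct partial-state observer, and its local exponential
stability for Hurwitz gains follows by linearization. Examples show
the limits of these statements.
\end{abstract}

\section{Introduction}

Observers on Lie groups are commonly analysed through an invariant
error, which compares the estimate with the state by group
multiplication~\cite{LTM}. Koldychev and Nielsen~\cite{KN} feed back
the matrix logarithm of this error. Their main result concerns two
observers for a left-invariant system whose full state is measured.
For each observer, the logarithm $e$ of a suitable invariant error $E$
obeys $\dot e=-a_0e$ on the ball $\|E-I_n\|<1$. For $a_0>0$ and a
bounded state, the estimate therefore converges locally and
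exponentially. They also prove local exponential convergence of one
observer with partial state measurements.

We know of three ways to reach the linear equation. The first
differentiates the power series of the
logarithm~\cite[Section~7.1]{KN}, \cite[Section~IV-B]{PSS}. It uses the
commutativity of $E$ and $\dot E$, a power rule, termwise
differentiation and the Neumann series, and it works only where those
series converge. The second finds the derivative of the logarithm in
every direction and then specializes. This is done with explicit
formulas for rigid-body groups in~\cite{BM}, and with the
Baker--Campbell--Hausdorff series in~\cite[Section~IV-C]{PSS}, which
also goes beyond the unit ball.

The third way exhibits the solution of the nonlinear error equation
and checks it. This is done for $\|e(0)\|<\log2$
in~\cite[Section~7.1]{KN}; see~\cite{MH} for exact solutions on
$\mathsf{SO}(n)$. It is the shortest of the three, but it needs the
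answer in advance and a uniqueness theorem, and it does not apply to
the partial-state observers, for which no solution formula is
available.

In this paper we differentiate the logarithm only along curves on
which its value is already known. One lemma, with a proof of a few
lines, then gives a single error equation for all four observers
of~\cite{KN}. The full-state theorem needs no termwise
differentiation, no commutator expansion, no candidate solution, and no
existence or uniqueness theory for nonlinear equations.

The ingredients are classical, and our contribution is the shorter
route. The device is Euler's argument for homogeneous functions. The
two derivatives it yields are special cases of known rules for matrix
functions~\cite[Chapter~3]{Higham}, \cite{BS}. The commutator term is
also covered by the log-linear property of Barrau and
Bonnabel~\cite{BB}, and logarithmic error equations with inputs appear
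in~\cite{LGH}. For the partial-state observer we keep the final
linearization step of~\cite{KN}, which was adapted there
from~\cite{MHMM}.

The lemma is in Section~\ref{sec:ode}. The main theorem is proved in
Section~\ref{sec:full}, on the whole domain of the principal
logarithm, and the partial-state theorem in Section~\ref{sec:partial}.
Section~\ref{sec:examples} contains examples, which the proofs do not
use. Section numbers of~\cite{KN} refer to its arXiv version.

\section{Motivation}

The basic error equation of~\cite{KN} is $\dot E=-a_0E\log E$. The
matrix $E\log E$ is the velocity at $s=1$ of the curve of powers
$E^s\coloneqq\exp(s\log E)$. For $s$ near $1$,
\[
\log(E^s)=s\log E .
\]
Differentiating at $s=1$ shows that the differential of the logarithm
sends $E\log E$ to $\log E$. Hence $e=\log E$ satisfies
$\dot e=-a_0e$. Lemma~\ref{lem:main} below is this observation, stated
so as to cover every observer at once.

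\section{Notation and Preliminaries}

Let $\Mn$ be the space of real $n\times n$ matrices, with the induced
Euclidean norm and the bracket $[A,B]=AB-BA$. We write $Df_E$ for the
differential of a map $f$ at $E$. This section lists the textbook
facts that we use.

\subsection{Matrix logarithms}

Let $\cU\subset\Mn$ be the open set of matrices with no eigenvalue in
$(-\infty,0]$. It contains the ball $\|E-I_n\|<1$. Let $\cS\subset\Mn$
be the open set of matrices whose eigenvalues all satisfy
$|\operatorname{Im}\lambda|<\pi$. Note that $s\cS\subseteq\cS$ for
$0\le s\le1$.

The map $\exp:\cS\to\cU$ is a bijection, and its inverse is the
principal logarithm~\cite[Theorem~1.31]{Higham}. The logarithm is
smooth, as is visible from the formula
$\log E=\int_0^1(E-I_n)(I_n+\tau(E-I_n))^{-1}\,\mathrm{d}\tau$
\cite[Theorem~11.1]{Higham}, which we do not otherwise use. Thus
$\log:\cU\to\cS$ is a diffeomorphism. Conjugation preserves $\cS$ and
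commutes with $\exp$, so for invertible $P$,
\begin{equation}\label{eq:conj}
\log(PEP^{-1})=P\log(E)P^{-1}.
\end{equation}
The triangle inequality, applied to the series of $\exp$ and $\log$,
gives
\begin{equation}\label{eq:bounds}
\|\exp(sA)-I_n\|\le s(\exp\|A\|-1),\qquad
\|\log E\|\le-\log(1-r)
\end{equation}
for $0\le s\le1$ and $r=\|E-I_n\|<1$.

\subsection{Linear Lie groups}

Let $\G$ be a closed subgroup of $\mathsf{GL}(n,\R)$. Its Lie algebra
$\Lie(\G)$ is the vector space of matrices $A$ with $\exp(tA)\in\G$
for all real $t$. There is a neighbourhood $V\subset\cU$ of $I_n$ such
that~\cite[Theorem~3.42]{Hall}
\begin{equation}\label{eq:chart}
\log(\G\cap V)\subseteq\Lie(\G).
\end{equation}
We need this only to keep the estimates in $\G$ and $\Lie(\G)$.

\subsection{Linearization}\label{sec:lyap}

An equilibrium of a smooth autonomous system is locally exponentially
stable if all eigenvalues of its Jacobian have negative real part. It
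is unstable if one has positive real
part~\cite[Theorem~4.7 and Corollary~4.3]{Khalil}. We need this only
for partial-state observers.

\section{Problem Statements}

The two systems of~\cite{KN} are
\begin{equation}\label{eq:plant1}
\dot X=Xu
\end{equation}
and, for $d\ge2$,
\begin{equation}\label{eq:plant2}
\dot X=Xx_2,\qquad \dot x_k=x_{k+1}\quad(2\le k\le d),\qquad
x_{d+1}\coloneqq u .
\end{equation}
In both, $X\in\G$, the output is $Y=X$, and the known input
$u:[0,\infty)\to\Lie(\G)$ is continuous. The states $x_k$ lie in
$\Lie(\G)$.

\begin{problem}\label{prob:full}
For~\eqref{eq:plant1} with $X(t)$ bounded, use $Y$ and $u$ to produce
$\hat X(t)\in\G$ such that $\|\hat X-X\|\to0$ exponentially whenever
this error is small enough at $t=0$.
\end{problem}

\begin{problem}\label{prob:partial}
For~\eqref{eq:plant2} with $X(t)$ bounded, use $Y$ and $u$ to produce
$\hat X(t)\in\G$ and $\hat x_k(t)\in\Lie(\G)$ such that $\|\hat X-X\|$
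and all $\|\hat x_k-x_k\|$ tend to zero exponentially whenever they are
small enough at $t=0$.
\end{problem}

\section{Observers and Estimation Error Functions}

The \emph{passive} and \emph{direct} full-state observers
of~\cite{KN} are, respectively,
\begin{align}
\dot{\hat X}&=\hat Xu-a_0\hat X\log(Y^{-1}\hat X),\label{eq:passive}\\
\dot{\hat X}&=YuY^{-1}\hat X-a_0\hat X\log(Y^{-1}\hat X).
\label{eq:direct}
\end{align}
With $\hat x_{d+1}\coloneqq u$, the direct partial-state observer is
\begin{equation}\label{eq:partial}
\begin{aligned}
\dot{\hat X}&=Y\hat x_2Y^{-1}\hat X-a_{d-1}\hat X\log(Y^{-1}\hat X),\\
\dot{\hat x}_k&=\hat x_{k+1}-a_{d-k}\log(Y^{-1}\hat X),
\qquad 2\le k\le d .
\end{aligned}
\end{equation}
The passive partial-state observer has $\hat X\hat x_2$ in place of
$Y\hat x_2Y^{-1}\hat X$. Each observer is defined where
$Y^{-1}\hat X\in\cU$, and solutions are understood to lie in that set.

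The left and right invariant errors~\cite{LTM} and their logarithms
are
\[
E_l=X^{-1}\hat X,\qquad E_r=\hat XX^{-1},\qquad
e_l=\log E_l,\qquad e_r=\log E_r .
\]
Since $E_r=XE_lX^{-1}$, one lies in $\cU$ exactly when the other does,
and $e_r=Xe_lX^{-1}$ by~\eqref{eq:conj}. At each time, either of
$e_l,e_r\in\cS$ is a smooth coordinate for $\hat X$ on the whole domain
of the observer. We call two equations \emph{equivalent} if such a
change of coordinates matches their solutions one to one.

\section{A Differential Equation on Matrices}\label{sec:ode}

Define a smooth map $K:\cS\times\Mn\to\Mn$ by
\[
K(e,z)\coloneqq D\log_E(zE)-z,\qquad E=\exp(e).
\]

\begin{lemma}\label{lem:main}
If $[e,z]=0$ then $K(e,z)=0$. For any $a\in\R$ and any matrices $w(t)$
and $z(t)$, a differentiable curve $E(t)\in\cU$ satisfies
\begin{equation}\label{eq:E}
\dot E=-aE\log E+[E,w]+zE
\end{equation}
if and only if $e=\log E$ satisfies
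\begin{equation}\label{eq:e}
\dot e=-ae+[e,w]+z+K(e,z).
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ commute with $e$. For small $h$ we have $e+hb\in\cS$ and
$\exp(e+hb)=\exp(hb)E$. This and~\eqref{eq:conj} give
\begin{align*}
\log\bigl(\exp(hb)E\bigr)&=e+hb,\\
\log\bigl(\exp(-hw)E\exp(hw)\bigr)&=\exp(-hw)\,e\,\exp(hw).
\end{align*}
Differentiating at $h=0$,
\[
D\log_E(bE)=b,\qquad D\log_E([E,w])=[e,w].
\]
The choice $b=z$ proves the first claim. The choice $b=e$ gives
$D\log_E(E\log E)=e$. Hence the invertible linear map $D\log_E$ sends
the two sides of~\eqref{eq:E} to the two sides of~\eqref{eq:e}.
\end{proof}

The case $a=0$, $z=0$ is the equivalence of $\dot E=[E,w]$ and
$\dot e=[e,w]$, which is obtained in~\cite[Section~8.1]{KN} by way of
an auxiliary system and observer.

\section{Estimation Error Dynamics}

In all four cases the system and the observer have the form
\[
\dot X=Xx,\qquad
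\dot{\hat X}=X(v-w)X^{-1}\hat X+\hat Xw-a\hat X\log(X^{-1}\hat X).
\]
Here $(x,v,a)$ is $(u,u,a_0)$ for a full-state observer and
$(x_2,\hat x_2,a_{d-1})$ for a partial-state observer. A direct
observer has $w=0$, and a passive one has $w=v$. Substitute
$\hat X=XE_l$ and $\dot{\hat X}=X(xE_l+\dot E_l)$, and cancel $X$. The
result is~\eqref{eq:E} for $E_l$, with $z=v-x$. By
Lemma~\ref{lem:main}, the equation for $\hat X$ is equivalent to
\begin{equation}\label{eq:master}
\dot e_l=-ae_l+[e_l,w]+z+K(e_l,z),\qquad z=v-x .
\end{equation}

\subsection{Full-state observers}\label{sec:full}

\begin{theorem}\label{thm:full}
Consider~\eqref{eq:plant1}, and let $a_0>0$ and $E_l(0)\in\cU$. Write
$(E,e)$ for $(E_r,e_r)$ in the case of the passive
observer~\eqref{eq:passive}, and for $(E_l,e_l)$ in the case of the
direct observer~\eqref{eq:direct}.
\begin{itemize}
\item[(a)] Each observer is equivalent to either equation in its row,
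taken on $\cS$:
\[
\begin{array}{lll}
\text{passive:}&\dot e_r=-a_0e_r,\quad&\dot e_l=-a_0e_l+[e_l,u],\\[2pt]
\text{direct:}&\dot e_l=-a_0e_l,\quad&\dot e_r=-a_0e_r+[XuX^{-1},e_r].
\end{array}
\]
\item[(b)] The observer has a unique solution, defined for all
$t\ge0$. With $c=\exp\|e(0)\|-1$,
\[
\|E(t)-I_n\|\le c\exp(-a_0t),\qquad
\|\hat X(t)-X(t)\|\le c\,\|X(t)\|\exp(-a_0t).
\]
If $r=\|E(0)-I_n\|<1$, then $c\le r/(1-r)$.
\item[(c)] If $e(0)\in\Lie(\G)$, then $\hat X(t)\in\G$ for all
$t\ge0$. This holds for every $\hat X(0)\in\G$ close enough to $X(0)$.
\end{itemize}
In particular, both observers solve Problem~\ref{prob:full}.
\end{theorem}

\begin{proof}
Here $z=0$, so~\eqref{eq:master} reads $\dot e_l=-a_0e_l+[e_l,w]$. In
the coordinate $e_r=Xe_lX^{-1}$ the same equation is
\[
\dot e_r=X\bigl(\dot e_l+[u,e_l]\bigr)X^{-1}
=-a_0e_r+[X(u-w)X^{-1},e_r].
\]
Taking $w=u$ and $w=0$ gives (a).

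The only solution of $\dot e=-a_0e$ is $e(t)=s\,e(0)$ with
$s=\exp(-a_0t)$, and it stays in $\cS$ because $0<s\le1$. So the
observer has exactly one solution on $[0,\infty)$. It is $\hat X=EX$
in the passive case and $\hat X=XE$ in the direct case, with
$E=\exp(s\,e(0))$. Now~\eqref{eq:bounds} gives (b), while the
definition of $\Lie(\G)$ and~\eqref{eq:chart} give (c).
\end{proof}

\subsection{Partial-state observers}\label{sec:partial}

Put $e_1=e_l$ and $e_k=\hat x_k-x_k$ for $2\le k\le d+1$, so that
$e_{d+1}=0$. The definition of $e_k$ in~\cite{KN} has the opposite
sign, but the error equations there correspond to this one.

\begin{theorem}\label{thm:partial}
For the system~\eqref{eq:plant2}, the direct
observer~\eqref{eq:partial} is equivalent to the autonomous system
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot e_1&=e_2-a_{d-1}e_1+K(e_1,e_2),\\
\dot e_k&=e_{k+1}-a_{d-k}e_1,\qquad 2\le k\le d,
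\end{aligned}
\end{equation}
on $\cS\times\Mn^{d-1}$, where $K$ vanishes on commuting pairs. If
$p(s)=s^d+a_{d-1}s^{d-1}+\dots+a_0$ is Hurwitz, then the origin
of~\eqref{eq:chain} is locally exponentially stable and the observer
solves Problem~\ref{prob:partial}.
\end{theorem}

\begin{proof}
The first equation is~\eqref{eq:master} with $w=0$, and the others
follow by subtraction. Since $K(e_1,0)=K(0,e_2)=0$, the map $K$
contributes nothing to the Jacobian at the origin. The remaining terms
act on each matrix entry by the companion matrix of $p$. Stability
follows from Section~\ref{sec:lyap}.

Let $e_1,e_2\in\Lie(\G)$ with $e_1$ small. By~\eqref{eq:chart}, the
curve $\log(\exp(he_2)\exp(e_1))$ lies in $\Lie(\G)$ for small $h$.
So does its velocity at $h=0$, which is $e_2+K(e_1,e_2)$. Near the
origin, \eqref{eq:chain} is therefore tangent to the subspace
$\Lie(\G)^d$, and small solutions that start in this subspace remain in
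it. For them $\hat X=X\exp(e_1)\in\G$ and $\hat x_k\in\Lie(\G)$.

Finally, $e_1(0)$ is small and lies in $\Lie(\G)$ when
$\hat X(0)\in\G$ is close to $X(0)$. The bound
$\|\hat X-X\|\le\|X\|(\exp\|e_1\|-1)$ then gives exponential
convergence when $X$ is bounded.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{State estimation on $\mathsf{SO}(3)$}

A rotation through an angle less than $\pi$ lies in $\cU$ and has a
skew-symmetric logarithm. By Theorem~\ref{thm:full}, both full-state
observers converge within $\mathsf{SO}(3)$ from every initial error
other than a half turn. This covers the noise-free simulation
in~\cite[Section~9.1]{KN}, which starts outside the unit ball, at
$\|E(0)-I_3\|=1.6675<2$.

\subsection{Limits of the statements}

Three statements in~\cite{KN} can be read as saying more than
Theorems~\ref{thm:full} and~\ref{thm:partial}. In each case the
stronger reading is false.

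\emph{The other invariant error.} If $X$ and $X^{-1}$ are both
bounded, the identity $E_r-I_n=X(E_l-I_n)X^{-1}$ transfers exponential
convergence from one error to the other, as asserted
in~\cite[Section~10]{KN}. A bound on $\|X\|$ alone does not suffice.
On $\mathsf{GL}(2,\R)$ take $u=\operatorname{diag}(0,-2a_0)$ and
$X(0)=I_2$, and let
$N=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. The
passive observer with $e_r(0)=\varepsilon N$ has
$E_l(t)=I_2+\varepsilon\exp(a_0t)N$.

\emph{Remaining in the group.} The neighbourhood in~\eqref{eq:chart}
depends on $\G$ and cannot always be the unit ball, as it is
in~\cite[Section~3.2]{KN}. Let $\G$ be the finite group generated by
the planar rotation $R$ through $\pi/4$. Then $\|R-I_2\|<1$, but with
$X\equiv I_2$ the estimate starting at $R$ leaves $\G$ at once.

\emph{Large velocity errors.} The partial-state result
of~\cite[Section~8.2]{KN} is local in all the variables. On
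$\mathsf{SO}(2)$ we have $K=0$, so~\eqref{eq:chain} is linear. With
$d=2$ and $e_1(0)=0$, a large enough $e_2(0)$ drives $e_1$ to the
boundary of $\cS$ in finite time.

\subsection{The passive partial-state observer}

Local exponential convergence of the fourth observer, for bounded $X$,
is conjectured in~\cite[Section~8.2]{KN}. Equation~\eqref{eq:master}
shows that its zero error can be unstable, for every $d\ge3$ and every
Hurwitz $p$.

On $\mathsf{SO}(3)$ take a uniform rotation: $x_2=\omega J$ and
$x_3=\dots=x_d=u=0$, where $J$ generates rotation at unit speed about a
fixed axis. The error system is~\eqref{eq:chain} with
$[e_1,\omega J+e_2]$ added to the first equation. The map
$e\mapsto[e,J]$ on $\Lie(\mathsf{SO}(3))$ has the eigenvalue
$\mathrm{i}$, so every root of $p(s)-\mathrm{i}\omega s^{d-1}$ is an
eigenvalue of the Jacobian at the origin.

Put $s=\omega^{-1/(d-1)}\zeta$. As $\omega\to\infty$, this polynomial
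tends locally uniformly to $a_0-\mathrm{i}\zeta^{d-1}$, where $a_0>0$.
The limit has a root with positive real part. For $d=3$ it is
$\sqrt{a_0}\exp(-\mathrm{i}\pi/4)$, and for $d\ge4$ there are at least
three roots equally spaced around the origin. By Rouch\'e's theorem
such a root persists for all large $\omega$, and the zero error is then
unstable. We make no claim for $d=2$.

\section{Conclusions}

The error dynamics of the observers of~\cite{KN} follow from two
identities of the logarithm, each differentiated once. For the
full-state observers with positive gain, the resulting equation is
linear on the whole domain of the principal logarithm, and it gives
existence, uniqueness and the rate of convergence together. For the
direct partial-state observer the same equation has a second-order
remainder, so Hurwitz gains give local exponential stability. In both
cases, boundedness of the state is needed only to pass from the
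invariant error to $\hat X-X$.

\end{document}
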